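\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}

\def\d{{\rm d}}
\def\e{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\lin}{span}
\numberwithin{equation}{section}

\begin{document}

\title[Investors for whom bonds suffice]{Investors for whom bonds suffice in analytic HJM factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

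\begin{abstract}
We consider the finite horizon consumption--investment problem with power utility on a market of rolling bonds, and ask for which risk aversions bonds alone attain the complete market value. The market is a time-homogeneous, uniformly elliptic $n$-factor model with real analytic coefficients satisfying standard growth conditions. We prove that bonds suffice either for all risk aversions or for fewer than $2^{2^{n+1}}$ of them. The doubly exponential growth is necessary: with $39h+26$ factors, the relative risk tolerances for which bonds suffice can form an arithmetic progression of exactly $2^{2^h}-1$ terms. Every finite set of risk aversions occurs in some model. The upper bound follows from a Cayley--Hamilton theorem for differential operators, and the lower bound from a diffusion whose generator executes a counter program.
\end{abstract}

\maketitle

\section{Introduction}

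In a complete market the Merton problem has an explicit solution, see Cox and Huang \cite{CH} and Karatzas et al. \cite{KLS}. Let $\xi$ be the state price density. An investor with capital $z$ chooses a consumption stream $c$ and a terminal capital $z(T)$ so as to maximize
\begin{equation}\label{E11}
\frac1\alpha\,\E\left[a\int_0^T\e^{-\gamma t}c(t)^\alpha\,\d t+b\,\e^{-\gamma T}z(T)^\alpha\right],
\end{equation}
where $\alpha\in\I:=(-\infty,0)\cup(0,1)$. The maximum is $\overline V_T=z^\alpha G^{1-\alpha}/\alpha$, where $G$ is a weighted time integral of $\E\,\xi(t)^{\alpha/(\alpha-1)}$.

Peszat and Zawisza \cite{PZ} studied \eqref{E11} for an investor who holds a signed measure of rolling bonds in a Heath--Jarrow--Morton factor model. Such a market need not be complete, because some factors may have no effect on the yield curve. They recover the value $\overline V_T$ under their Hypothesis~4, which requires in particular that some portfolio of bonds has the risk exposure demanded by the complete market solution. This exposure depends on $\alpha$. The requirement therefore singles out a set of investors,
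$$
\cE:=\{\alpha\in\I\colon\text{the value on the bond market equals }\overline V_T\},
$$
and we ask what this set can be. If bonds suffice for one investor, or for a thousand, do they suffice for everybody?

We answer the question for time-homogeneous, uniformly elliptic models with real analytic coefficients, under the growth conditions of \cite{PZ}. With $n$ factors, either $\cE=\I$ or $\cE$ has fewer than $2^{2^{n+1}}$ elements (Theorem \ref{T1}). In the first case bonds also finance the complete market optimum for general time-additive utilities. Thus any sufficiently long list of power investors is a test for all investors, and the length needed depends only on the number of factors. One might expect this length to be about $n$. In fact it is doubly exponential in $n$ (Theorem \ref{T2}). Every finite subset of $\I$ occurs as $\cE$, while with two factors a finite $\cE$ has at most one element (Section \ref{S7}).

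\bigskip
We turn to earlier work. The comparison of a market with a fictitious completion goes back to Karatzas et al. \cite{KLSX}. The closest result known to us is that of Schachermayer, S\^irbu and Taflin \cite[Theorem 3.5, Remark 3.6]{SST}. They show that all investors share the minimal martingale measure as their pricing measure exactly when all options on the num\'eraire portfolio can be replicated, and characterize this by stochastic dominance; see also Kramkov and S\^irbu \cite{KS} and Mostovyi et al. \cite{MSZ}. Their condition is the terminal wealth counterpart of our case $\cE=\I$, and Theorem \ref{T1}(iii) is in the same spirit. These results concern whole classes of utilities at once. They do not describe or bound the set of investors who remain satisfied when the condition fails.

Incompleteness of bond markets in factor models was analysed by Collin-Dufresne and Goldstein \cite{CG} and Filipovi\'c et al. \cite{FLS}, \cite{FLT} under the name of unspanned stochastic volatility. Duffee \cite{Duffee} studied factors hidden from the yield curve which drive risk premia. These papers ask which factors or claims are spanned, independently of preferences. Derivatives of the yield curve at zero maturity, which are central below, were used as state variables in \cite{CGJ}.

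Our tools come from other fields. The upper bound adapts the cone decompositions of Dub\'e \cite{Dube}, which were carried over to Weyl algebras by Aschenbrenner and Leykin \cite{AL}; for related chains of commutative ideals see Novikov and Yakovenko \cite{NY}. We need arbitrary analytic coefficients and give a direct proof. The lower bound uses the repeated squaring of counters due to Lipton \cite{Lipton}, an idea also behind the examples of Mayr and Meyer \cite{MM}. The new step there is to make a real, uniformly elliptic generator with bounded coefficients execute such a program exactly, with the risk aversion as its input.

\bigskip
Sections \ref{S2} and \ref{S3} describe the strategies and the model. The main results are stated in Section \ref{S4} and proved in Sections \ref{S5} and \ref{S6}. Section \ref{S7} contains further examples. A lemma on parabolic equations is proved in Appendix \ref{App}.

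\section{Controlled process}\label{S2}

Let $W$ be an $m$-dimensional Wiener process with its augmented filtration, let $T$ be the horizon, and let $T^*>0$ be the longest time to maturity. The rolling bonds satisfy
$$
\frac{\d U(t)(x)}{U(t)(x)}=\overline r(t)\d t-\langle\tilde\sigma(t)(x),\lambda(t)\d t+\d W(t)\rangle,\qquad x\in[0,T^*].
$$
A strategy consists of a predictable process $\psi$ of finite signed measures on $[0,T^*]$ with total mass one, and a predictable relative consumption rate $C\ge0$. Its \emph{exposure} is $\vartheta(t)=-\int\tilde\sigma(t)(x)\psi_t(\d x)$. We call it admissible if, almost surely, $\int_0^T\|\vartheta\|^2\d t<\infty$ and $\int_0^tC\,\d s<\infty$ for $t<T$. The capital satisfies
\begin{equation}\label{E21}
\frac{\d z(t)}{z(t)}=[\overline r(t)-C(t)]\d t+\langle\vartheta(t),\lambda(t)\d t+\d W(t)\rangle,\qquad z(0)=z>0.
\end{equation}

We say that the strategy \emph{finances} the plan $c$ given by $c(t)=C(t)z(t)$ for $t<T$ and $c(T)=z(T)$. Put $\nu=\d t+\delta_T$ on $[0,T]$, and
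$$
\xi(t)=\exp\left(-\int_0^t\Big(\overline r+\frac12\|\lambda\|^2\Big)\d s-\int_0^t\langle\lambda,\d W\rangle\right).
$$
By the It\^o formula,
\begin{equation}\label{E22}
M(t):=\xi(t)z(t)+\int_0^t\xi c\,\d s=z+\int_0^t\xi(s)z(s)\langle\vartheta-\lambda,\d W\rangle .
\end{equation}
This is a non-negative local martingale, so $\E\int\xi c\,\d\nu\le z$.

\section{HJM factor model}\label{S3}

From now on $\overline r(t)=\varphi(Y(t))$ and $\lambda(t)=\lambda(Y(t))$, where $Y$ takes values in $\R^n$ and
$$
\d Y=[B(Y)+\Sigma(Y)\lambda(Y)]\d t+\Sigma(Y)\d W,\qquad Y(0)=y .
$$
By an \emph{$n$-factor model} we always mean one satisfying the next two hypotheses. The first follows from the standing assumptions of \cite{PZ}. The second is an additional restriction.

\begin{hypothesis}\label{H1}
The mappings $B$ and $\varphi$ grow at most linearly, and $\lambda$ is bounded. The mapping $\Sigma$ is bounded and Lipschitz continuous, and $\Sigma\Sigma^\top$ is uniformly positive definite.
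\end{hypothesis}

\begin{hypothesis}\label{H2}
The mappings $B,\Sigma,\lambda,\varphi$ do not depend on time and are real analytic on $\R^n$.
\end{hypothesis}

For $\beta\in\R$ put $u_\beta(\tau,y)=\E\,\xi(\tau)^\beta$ and
\begin{equation}\label{E31}
\begin{gathered}
\cL_\beta f=\frac12\operatorname{Tr}(\Sigma\Sigma^\top D^2f)+\langle B+(1-\beta)\Sigma\lambda,Df\rangle+g_\beta f,\\
g_\beta=-\beta\varphi-\frac12\beta(1-\beta)\|\lambda\|^2 .
\end{gathered}
\end{equation}
The Girsanov theorem and the Gronwall lemma give $u_\beta(\tau,y)\le K\e^{K\|y\|}$, locally uniformly in $\tau$. By the Feynman--Kac formula and local parabolic regularity, $u_\beta$ is smooth on $[0,\infty)\times\R^n$ and
$$
\partial_\tau u_\beta=\cL_\beta u_\beta,\qquad u_\beta(0,\cdot)=1 .
$$
The bond with time to maturity $x$ costs $u_1(x,Y(t))$, and its volatility is $\tilde\sigma(t)(x)=-\Sigma^\top D\log u_1(x,Y(t))$. The available exposures therefore form the space
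$$
S(y)=\lin\{\Sigma^\top(y)Du_1(x,y)\colon 0\le x\le T^*\}.
$$
Every predictable $\vartheta$ with $\vartheta(t)\in S(Y(t))$ is the exposure of some $\psi$. To see this, enumerate the finite sets of rational maturities, use the first one which gives a basis of $S(Y(t))$, and adjust the total mass by an atom at $x=0$.

Fix $\gamma\ge0$ and $a,b\ge0$ with $a+b>0$. Let $V_T$ be the supremum of \eqref{E11} over admissible strategies, terms with weight zero being omitted. Whenever $\alpha$ and $\beta$ appear together, they are related by
$$
\beta=\frac{\alpha}{\alpha-1}.
$$
Thus $1-\beta=1/(1-\alpha)$ is the relative risk tolerance, and $\alpha\mapsto\beta$ is a bijection of $\I$. Put $\pi(t)=a\e^{-\gamma t}$ for $t<T$, $\pi(T)=b\e^{-\gamma T}$, and
$$
G(t,y)=\int_{[t,T]}\pi(s)^{1-\beta}u_\beta(s-t,y)\,\nu(\d s),\qquad
\overline V_T=\frac{z^\alpha}{\alpha}G(0,y)^{1-\alpha}.
$$
Up to a factor depending only on $t$, $G$ is the function of \cite[Theorem 4.1]{PZ}. The exposure required in Hypothesis 4 of \cite{PZ} is
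\begin{equation}\label{E32}
\widehat\vartheta(t,y)=(1-\beta)\lambda(y)+\Sigma^\top(y)\frac{DG(t,y)}{G(t,y)} .
\end{equation}
As in the introduction, $\cE=\{\alpha\in\I\colon V_T=\overline V_T\}$.

\begin{remark}
In \cite{PZ} the integrability conditions involve the total variation of $\psi$, whereas ours involve only the exposure. For $\alpha\in(0,1)$, the range of the verification theorem in \cite{PZ}, this does not affect $V_T$. Indeed, replace $\psi_t$ by $\delta_0$ when its total variation exceeds $j$, let $j\to\infty$ and use the Fatou lemma. Attainment of the supremum below refers to our class of strategies.
\end{remark}

\section{Main results}\label{S4}

\begin{theorem}\label{T1}
Assume Hypotheses \ref{H1} and \ref{H2}.

\noindent $(i)$ The set $\cE$ does not depend on $T,T^*,a,b,\gamma,z,y$. An exponent $\alpha$ belongs to $\cE$ if and only if $\widehat\vartheta(t,y)\in S(y)$ for all $t<T$ and almost all $y$. In that case the supremum $V_T$ is attained.

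\noindent $(ii)$ Either $\cE=\I$, or $\cE$ has fewer than $2^{2^{n+1}}$ elements.

\noindent $(iii)$ If $\cE=\I$, then every plan $c(t)=f(t,\xi(t))$, with $f$ positive and Borel and $\E\int\xi c\,\d\nu=z$, is financed by an admissible strategy.
\end{theorem}

Part $(iii)$ covers the complete market optimum $I(t,\mu\xi(t))$ of any time-additive utility with positive inverse marginal utility $I$, whenever some $\mu>0$ makes its cost equal to $z$.

\begin{theorem}\label{T2}
Let $h\ge1$ be an integer and let $\varepsilon>0$. There is a model with $39h+26$ factors and periodic coefficients, satisfying Hypotheses \ref{H1} and \ref{H2}, in which
$$
\cE=\Big\{\alpha\in\I\colon\ \frac1{1-\alpha}\in\big\{\varepsilon,2\varepsilon,\dots,(2^{2^h}-1)\varepsilon\big\}\Big\}.
$$
\end{theorem}

For $\varepsilon>1$ all these exponents lie in $(0,1)$, and for small $\varepsilon$ all are negative. Adding independent Brownian factors which enter no coefficient does not change $\cE$, see Proposition \ref{P} below. So we obtain the following.

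\begin{corollary}
Let $\mathfrak e(n)$ be the largest size of a finite set $\cE$ in an $n$-factor model. For $n\ge65$,
$$
2^{2^{\lfloor(n-26)/39\rfloor}}-1\le\mathfrak e(n)<2^{2^{n+1}}.
$$
\end{corollary}

\begin{remark}
Thus $\log\log\mathfrak e(n)$ has order $n$. We do not determine the best constant, and we do not know whether Theorem \ref{T1}$(ii)$ holds for coefficients which are merely smooth.
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{S5}

\subsection{Reduction to the short end}
The Taylor series of $u_\beta$ at $\tau=0$ may diverge. Nevertheless it determines the directions in which $u_\beta$ varies. This is the content of the next lemma, proved in Appendix \ref{App}.

\begin{lemma}\label{Lshort}
For all $\beta\in\R$, $y\in\R^n$ and $\tau_1>0$,
$$
\lin\{Du_\beta(\tau,y)\colon0<\tau<\tau_1\}=\lin\{D\cL_\beta^j1(y)\colon j\ge0\}.
$$
\end{lemma}

In particular $S(y)=\Sigma^\top(y)\lin\{D\cL_1^j1(y)\colon j\ge0\}$ does not depend on $T^*$. Let $d=\max_y\dim S(y)$, and let $\mathcal R$ be the open set where the maximum is attained. Its complement lies in the zero set of a non-zero analytic function, so it is a null set. On $\mathcal R$ the space $S(y)$ depends continuously on $y$. By uniform ellipticity, $Y$ spends zero time outside $\mathcal R$, and the law of $Y(t)$, $t>0$, charges every non-empty open set.

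We call a smooth function $f$ \emph{spanned} if $\Sigma^\top Df\in S$ on $\mathcal R$, and we call $\lambda$ spanned if $\lambda\in S$ on $\mathcal R$. Among the functions $\cL_1^j1$ choose $f_1,\dots,f_d$ with gradients independent at some point, hence on a dense open set. For a set $J$ of $d+1$ coordinates, let $X_Jf$ be the corresponding minor of the Jacobian matrix of $(f,f_1,\dots,f_d)$. Each $X_J$ is an analytic vector field on $\R^n$, and
\begin{equation}\label{E51}
f\text{ is spanned}\iff X_Jf\equiv0\text{ for all }J .
\end{equation}

We will use the following standard fact twice.

\begin{lemma}\label{Lconv}
Let $M_j$ be non-negative local martingales and $M$ a martingale. Assume that $M_j(0)\to M(0)$ and $M_j(T)\to M(T)$ in $L^1$. Then the supremum of $|M_j-M|$ and the quadratic variation of $M_j-M$ on $[0,T]$ tend to zero in probability.
\end{lemma}

\begin{proof}
The process $M_j$ is the sum of the martingale with terminal value $M_j(T)$ and a non-negative supermartingale whose initial value tends to zero. The maximal inequalities give the first claim. The second follows because all the local martingales are continuous.
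\end{proof}

\begin{proposition}\label{P}
We have $V_T\le\overline V_T$, with equality if and only if $\lambda$ and all the functions $\cL_\beta^j1$, $j\ge0$, are spanned.
\end{proposition}

\begin{proof}
Put
$$
\widehat c(t)=\frac{z\,\pi(t)^{1-\beta}\xi(t)^{\beta-1}}{G(0,y)},\qquad
\widehat z(t)=\frac{z\,G(t,Y(t))\,\xi(t)^{\beta-1}}{G(0,y)} .
$$
By the Markov property, $\widehat M(t)=\xi(t)\widehat z(t)+\int_0^t\xi\widehat c\,\d s$ is the martingale with terminal value $\int\xi\widehat c\,\d\nu$. By the It\^o formula, $\widehat z$ solves \eqref{E21} with $C=\widehat c/\widehat z$ and $\vartheta=\widehat\vartheta(t,Y(t))$. The paths of this exposure are bounded, since $DG/G$ is an average of $Du_\beta/u_\beta$. The plan $\widehat c$ has reward $\overline V_T$.

Let $\mu=(z/G(0,y))^{\alpha-1}$. Where $\pi>0$ we have $\pi\widehat c^{\,\alpha-1}=\mu\xi$. Hence
$$
\Gamma(c)=\frac\pi\alpha(\widehat c^{\,\alpha}-c^\alpha)+\mu\xi(c-\widehat c)
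$$
is a non-negative convex function of $c\ge0$ which vanishes only at $\widehat c$. The reward of an admissible strategy financing $c$ equals
\begin{equation}\label{E52}
\overline V_T-\E\int\Gamma(c)\,\d\nu-\mu\Big(z-\E\int\xi c\,\d\nu\Big).
\end{equation}
So $V_T\le\overline V_T$.

Suppose that $\lambda$ and all $\cL_\beta^j1$ are spanned. By Lemma \ref{Lshort}, every $u_\beta(\tau,\cdot)$ is spanned, and so
\begin{equation}\label{E53}
\widehat\vartheta(t,y)\in S(y),\qquad t<T,\ y\in\mathcal R .
\end{equation}
In turn, \eqref{E53} implies that an admissible strategy finances $\widehat c$. Then $V_T=\overline V_T$ and the supremum is attained.

Suppose now that $V_T=\overline V_T$, and take a maximizing sequence with plans $c_j$, capitals $z_j$ and exposures $\vartheta_j$. By \eqref{E52}, $c_j\to\widehat c$ in $\nu\otimes\mathbb P$-measure and $\E\int\xi c_j\,\d\nu\to z$. By the Scheff\'e lemma, $\xi c_j\to\xi\widehat c$ in $L^1(\nu\otimes\mathbb P)$. Apply Lemma \ref{Lconv} to the processes \eqref{E22} and to $\widehat M$. It shows that $z_j\to\widehat z$ and $z_j(\vartheta_j-\lambda)\to\widehat z(\widehat\vartheta-\lambda)$ in $\d t\otimes\mathbb P$-measure. Since $\widehat z>0$ on $[0,T)$, we get $\widehat\vartheta(t,Y(t))\in S(Y(t))$ almost everywhere. Continuity gives \eqref{E53}.

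Finally, assume \eqref{E53} and fix $y\in\mathcal R$. As $t\uparrow T$ we have $DG/G\to0$, so $\lambda(y)\in S(y)$. Let $p(\tau)$ be the component of $\e^{-\gamma(1-\beta)\tau}\Sigma^\top Du_\beta(\tau,y)$ orthogonal to $S(y)$. Then
$$
a^{1-\beta}\int_0^\tau p(s)\,\d s+b^{1-\beta}p(\tau)=0,\qquad0<\tau<T,
$$
which forces $p=0$ on $(0,T)$. Differentiation at $\tau=0$ shows that all $\cL_\beta^j1$ are spanned.
\end{proof}

The proposition and its proof give part $(i)$ of the theorem.

\subsection{A Cayley--Hamilton theorem}
Let $\mathbb K$ be the field of fractions of the ring of real analytic functions on $\R^n$. Let $\cD$ be the ring of differential operators with coefficients in $\mathbb K$, and let $\cD_r$ consist of the operators of order at most $r$. Linear combinations are taken with coefficients on the left.

\begin{proposition}\label{PCH}
Let $X\in\cD_1$ and $L\in\cD_2$. There is $N\le2^{2^{n+1}-1}$ such that $XL^j\in\sum_{i<N}\cD XL^i$ for all $j\ge0$.
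\end{proposition}

We need a version of the decomposition of Dub\'e \cite{Dube}. Let $\N=\{0,1,\dots\}$. A set $\cO\subset\N^r$ is a \emph{down-set} if it contains, with each of its points, all coordinatewise smaller ones. The degree $|p|$ of a point is the sum of its coordinates. A \emph{cone} with apex $p$ and dimension $s$ is a set $p+\N^\sigma$, where $\N^\sigma$ consists of the points supported on a set $\sigma$ of $s$ coordinates.

\begin{lemma}\label{Lcone}
Every down-set $\cO$ has a finite partition into cones with the following properties.

\noindent $(a)$ If a cone has apex $p$ and dimension $s$, then at least $|p|+1$ cones have dimension at least $s$.

\noindent $(b)$ The degree of each minimal point of $\N^r\setminus\cO$ is at most the number of cones.
\end{lemma}

\begin{proof}
By the Dickson lemma there is no infinite strictly decreasing sequence of down-sets, so we may use induction on $\cO$. The empty set is trivial. Otherwise choose $\sigma$ of the largest size with $\N^\sigma\subset\cO$. Let $i_1,i_2,\dots$ be the other coordinates, let $\mathbf e_i$ be the unit vectors, and put
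$$
\cO_l=\{p\colon p+\mathbf e_{i_l}\in\cO,\ p_{i_1}=\dots=p_{i_{l-1}}=0\}.
$$
This is a down-set contained in $\cO$. It differs from $\cO$, since otherwise $i_l$ could be added to $\sigma$. The set $\cO$ is the disjoint union of $\N^\sigma$ and the sets $\mathbf e_{i_l}+\cO_l$, which we partition by induction. The shift raises the degree of each apex by one, and we have added the cone $\N^\sigma$ of the largest dimension. This gives $(a)$. If $p$ is minimal outside $\cO$ and $l$ is the first index with $p_{i_l}>0$, then $p-\mathbf e_{i_l}$ is minimal outside $\cO_l$. This gives $(b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PCH}]
Put $X_0=X$ and $X_{j+1}=[X_j,L]$. Then $X_j\in\cD_{j+1}$ and $X_j-XL^j\in\sum_{i<j}\cD XL^i$. It suffices to find $N$ within the stated bound such that
\begin{equation}\label{E54}
X_N\in\sum_{i<N}\cD X_i .
\end{equation}
Indeed, the left ideal $\sum_{i<N}\cD XL^i$ is then stable under right multiplication by $L$. Since $\cD$ is left Noetherian, \eqref{E54} holds for some $N$.

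Let $I_r=\lin_{\mathbb K}\{\partial^\mu X_j\colon j+|\mu|<r\}\subset\cD_r$. With $\prec$ denoting the lexicographic order, define $\cO'\subset\N^{n+1}$ and $\cO''\subset\N^{n+2}$ by
\begin{align*}
(\mu,k)\notin\cO'&\iff\partial^\mu\in I_{|\mu|+k}+\lin_{\mathbb K}\{\partial^{\mu'}\colon\mu'\prec\mu,\ |\mu'|\le|\mu|+k\},\\
(j,\mu,k)\notin\cO''&\iff\partial^\mu X_j\in\lin_{\mathbb K}\{\partial^{\mu'}X_i\colon(i,\mu')\prec(j,\mu),\\
&\hspace{15em}i+|\mu'|\le j+|\mu|+k\}.
\end{align*}
Both are down-sets. Indeed, a relation on the right survives an increase of $k$, and we increase $\mu$ by multiplying it on the left by a partial derivative. To increase $j$, take the commutator with $L$ and use
$$
[f\partial^{\mu'}X_i,L]=f\partial^{\mu'}X_{i+1}+[f\partial^{\mu'},L]X_i,\qquad[f\partial^{\mu'},L]\in\cD_{|\mu'|+1}.
$$
The last term involves only $X_i$ with $i<j+1$, so it is allowed.

The set $\cO'$ has $\dim\cD_r/I_r$ points of degree $r$, and $\cO''$ has $\dim I_r$ points of degree $r-1$. These numbers add up to $\dim\cD_r=\binom{r+n}{n}$. Partition both sets by Lemma \ref{Lcone}. For each cone let $s$ be its dimension, and let $e$ be the degree of its apex, increased by one if the cone lies in $\cO''$. Passing to generating functions, we get
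\begin{equation}\label{E55}
\sum_{\rm cones}\frac{\zeta^{e}}{(1-\zeta)^{s}}=\frac1{(1-\zeta)^{n+1}} .
\end{equation}

Let $M_i$ be the number of cones of dimension at least $n+1-i$. The leading pole in \eqref{E55} shows that no dimension exceeds $n+1$ and that $M_0=1$. By $(a)$, a cone of dimension $n+1-l$ has $e\le M_l$. For $1\le i\le n+1$, compare the coefficients of $(1-\zeta)^{i-n-1}$ in \eqref{E55}. With $M_{-1}=0$ this gives
$$
M_i-M_{i-1}\le\sum_{l=0}^{i-1}(M_l-M_{l-1})\binom{M_l}{i-l}.
$$
Put $m_i=2^{2^i-1}$, so that $m_i=2m_{i-1}^2$. If $M_l\le m_l$ for $l<i$, then each binomial coefficient is at most $m_l^{i-l}\le m_l^{2^{i-l-1}}\le m_{i-1}$. Hence $M_i\le m_{i-1}+m_{i-1}^2\le m_i$. So there are at most $m_{n+1}$ cones.

Relation \eqref{E54} says that $(N,0,k)\notin\cO''$ for some $k$. Below such a point there is a minimal point of the complement, necessarily of the form $(N',0,k')$. By $(b)$, $N'\le m_{n+1}$, and \eqref{E54} holds for $N'$.
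\end{proof}

\subsection{End of the proof}
To prove $(ii)$, assume that $\cE$ is neither empty nor $\I$. By Proposition \ref{P}, $\lambda$ is spanned. By the same proposition and \eqref{E51}, there are $\beta_0$, $J$ and $j$ with $X_J\cL_{\beta_0}^j1\not\equiv0$. Proposition \ref{PCH} allows us to take $j<2^{2^{n+1}-1}$. Choose a point $y$ where this function is not zero. By \eqref{E31},
$$
\beta\longmapsto X_J\cL_\beta^j1(y)
$$
is a non-zero polynomial of degree at most $2j<2^{2^{n+1}}$. It vanishes whenever $\alpha\in\cE$. This proves $(ii)$.

To prove $(iii)$, let $\mathcal H$ be the closed subspace of $L^2(\mathbb P)$ consisting of the variables $x+\int_0^T\langle\Theta,\d W\rangle$, where $x\in\R$, $\E\int_0^T\|\Theta\|^2\d t<\infty$ and $\Theta\in S(Y)$ almost everywhere. For $\beta\in(0,1)$ and $t\le T$, the martingale $\xi(s)^\beta u_\beta(t-s,Y(s))$ has the integrand $\xi^\beta(\Sigma^\top Du_\beta-\beta u_\beta\lambda)$, which lies in $S(Y)$. So $\xi(t)^\beta\in\mathcal H$. By uniqueness of the two-sided Laplace transform, these powers span a dense subspace of $L^2(\sigma(\xi(t)))$. Hence $\mathcal H$ contains all bounded functions of $\xi(t)$. By the Fubini theorem it contains $\int\min(j,\xi c)\,\d\nu$ for every $j$.

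Let $j\to\infty$. By Lemma \ref{Lconv}, the martingale $M$ with terminal value $\int\xi c\,\d\nu$ has an integrand $\Theta\in S(Y)$. Define $z(t)$ by the first equality in \eqref{E22}. It is continuous and positive on $[0,T]$. The consumption rate $C(t)=c(t)/z(t)$ and the exposure $\lambda+\Theta/(\xi z(t))\in S(Y)$ finance $c$. \qed

\section{Proof of Theorem \ref{T2}}\label{S6}

We first write a short program which reads $\beta$ and can stop only if $1-\beta$ avoids a very long arithmetic progression. We then construct a model in which the functions $\cL_\beta^j1$ depend on a hidden factor exactly when the program can stop.

\subsection{A counter program}
A \emph{program} is a finite directed graph with a terminal vertex $*$. The other vertices are called instructions, and one of them, $q_0$, is initial. The counters form an integer vector $k$, initially zero. An instruction $q$ has a \emph{guard} $\ell_q(k)+\mu_q\beta$, where $\ell_q$ is a real affine function and $\mu_q\in\R$, and an integer shift vector $s_q$. A path leaving $q$ replaces $k$ by $k+s_q$. A \emph{run} is a path from $q_0$ along which no guard vanishes, each guard being evaluated before the shift.

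\begin{lemma}\label{Lprog}
There is a program with $3h+1$ counters and $9h+5$ instructions with the following property. If $1-\beta\in\{0,\varepsilon,\dots,(2^{2^h}-1)\varepsilon\}$, then no run reaches $*$. Otherwise exactly one run does.
\end{lemma}

\begin{proof}
We follow the idea of \cite{Lipton}. Put $N_l=2^{2^l}$. The counters are $p$ and, for $1\le l\le h$, three counters $p_l,p_l',f_l$ of level $l$. We write an instruction as [condition; update], with $\uparrow$ and $\downarrow$ for adding and subtracting one.

The block $A_h$ is the instruction $[1-\beta\ne\varepsilon p;\ p\uparrow]$. For $1\le l\le h$, the block $A_{l-1}$ is a choice between the two sequences
$$
[f_l\ne1],\ [p_l\ne0;\ p_l\downarrow]\qquad\text{and}\qquad[f_l\ne0],\ [p_l'\ne0;\ p_l'\downarrow].
$$
The block $P_0$ consists of two consecutive copies of $A_0$. For $l\ge1$, the block $P_l$ consists of a single copy of $P_{l-1}$ and the following lines. It is entered at (1), and on leaving $P_{l-1}$ one goes to (3) or (5).
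\begin{enumerate}
\item $A_l$; go to (2).
\item $[p_l\ne N_{l-1};\ p_l\uparrow]$; go to (1) or enter $P_{l-1}$.
\item $[f_l\ne1]$, $[p_l'\ne N_{l-1};\ p_l'\uparrow]$; go to (1) or (4).
\item $[f_l\ne1;\ f_l\uparrow]$; enter $P_{l-1}$.
\item $[f_l\ne0;\ f_l\downarrow]$; leave $P_l$.
\end{enumerate}
The program is $P_h$ followed by $*$. It has $8+9(h-1)+6$ instructions.

Suppose that $P_l$ is entered with the counters of levels at most $l$ equal to zero, and with $f_{l+1}\in\{0,1\}$ if $l<h$. We claim that there is at most one way to pass through $P_l$, that it exists exactly when $A_l$ can be passed $N_l$ times in a row, and that its net effect is that of these $N_l$ passes.

This is clear for $l=0$. Let $l\ge1$. Note that the counters used by $A_l$ are not touched elsewhere in $P_l$. The loop (1)--(2) raises $p_l$ to at most $N_{l-1}$. By induction, $P_{l-1}$ entered with $f_l=0$ can be left only after lowering $p_l$ exactly $N_{l-1}$ times. So the loop must be made exactly $N_{l-1}$ times, and we arrive at (3) with $p_l=0$. In the same way, $P_{l-1}$ entered from (4) can be left only if (3) was passed exactly $N_{l-1}$ times. Then (3) is blocked, and (5) restores $f_l=0$. All choices are forced, and $A_l$ is passed $N_{l-1}^2=N_l$ times. This proves the claim. For $l=h$ it gives the lemma.
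\end{proof}

\subsection{The model}
The factors are $\omega,\eta,\rho,v$, a vector $\chi\in\R^{3h+1}$, and the \emph{control angles}: four angles $\theta_{q,1},\dots,\theta_{q,4}$ for each instruction $q$, and one angle $\theta_*$. Thus $n=39h+26$. The hidden factor will be $v$. The counters will be Fourier frequencies in $\chi$, and the current instruction will be marked by a factor $\e^{i\theta}$.

For a control angle $\theta$ and a complex function $w$ put
$$
R(\theta,w)=-\frac12w\,\e^{-i\theta}(\partial_\theta^2+i\partial_\theta)-\frac12\overline w\,\e^{i\theta}(\partial_\theta^2-i\partial_\theta).
$$
This operator has real coefficients. If $f$ does not depend on $\theta$, then
$$
R(\theta,w)f=0,\qquad R(\theta,w)(\e^{i\theta}f)=wf .
$$
Put $e_{q,j}=\e^{i\theta_{q,j}}$, $Z_q=e_{q,1}+e_{q,2}$, $Z_*=\e^{i\theta_*}$, and
$$
w_q=\e^{i\langle s_q,\chi\rangle}\sum_{q'\colon q\to q'}Z_{q'} .
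$$
Writing $\ell_q(k)=\ell_q(0)+\langle\ell_q',k\rangle$, define
\begin{align*}
L_q={}&-\partial_{\theta_{q,2}}\big(\ell_q(0)\partial_{\theta_{q,2}}+\langle\ell_q',D_\chi\rangle\big)+\mu_q\partial_{\theta_{q,3}}\partial_\omega+R(\theta_{q,1},-e_{q,3})\\
&+R\big(\theta_{q,2},(1-i)e_{q,3}+ie_{q,4}\big)+R(\theta_{q,3},w_q)+R(\theta_{q,4},w_q).
\end{align*}
Let $y_1,\dots,y_{n-4}$ be the factors other than $\omega,\eta,\rho,v$, and put
$$
H=\e^{i\omega}+\e^{i(2\omega+\rho)}+\sum_{j=1}^{n-4}\e^{i((j+2)\omega+\rho+y_j)}.
$$
The only role of $H$ is to make all factors except $v$ visible in the yield curve. For constants $K$ and $\kappa$ let
\begin{equation}\label{E61}
\begin{aligned}
L={}&K\Delta+\kappa\partial_\omega+(\cos\eta-\sin\eta\,\partial_\eta)\partial_\omega+\sum_qL_q\\
&-2\operatorname{Re}(Z_{q_0}+H)\sin\eta\,(\cos\eta\,\partial_\eta^2+\sin\eta\,\partial_\eta)\\
&+\sin v\,\partial_{\theta_*}(\partial_\rho-\partial_{\theta_*}).
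\end{aligned}
\end{equation}

The operator $L$ has the form $\frac12\operatorname{Tr}(\mathbf aD^2)+\langle\mathbf b,D\rangle$, and its coefficients are real trigonometric polynomials. Fix $K$ so large that $\mathbf a$ is uniformly positive definite. The constant $\kappa$ will be chosen at the end. Take $m=n$ and
$$
\Sigma=\mathbf a^{1/2},\qquad\lambda=-\Sigma^\top D\omega,\qquad B=\mathbf b-\Sigma\lambda,\qquad\varphi=-\e^{-\omega}L\e^{\omega}.
$$
These mappings are periodic and analytic, so Hypotheses \ref{H1} and \ref{H2} hold. The generator of $Y$ is $L$, and $\xi(t)=\e^{\omega(t)-\omega(0)}$, as in the potential approach of Rogers \cite{Rogers}. By \eqref{E31}, $\cL_\beta=\e^{-\beta\omega}L\e^{\beta\omega}$. In other words, $\cL_\beta$ is obtained from $L$ by replacing $\partial_\omega$ with $\partial_\omega+\beta$.

\subsection{Execution of the program}
\begin{lemma}\label{Lrun}
Let $\beta\ne0$. All the functions $\cL_\beta^j1$ are independent of $v$ if and only if no run reaches $*$.
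\end{lemma}

\begin{proof}
We may replace $\cL_\beta$ by $\cA=\cL_\beta-K\beta^2-\kappa\beta$, since this does not change the span of the iterates of $1$. Let $\cA_0$ be $\cA$ without the last line of \eqref{E61}. Then
\begin{equation}\label{E62}
\cA_01=\beta\cos\eta,\qquad\cA_0\cos\eta=\beta-K\cos\eta+2\operatorname{Re}(Z_{q_0}+H)\sin\eta .
\end{equation}
Both $\cos\eta-\sin\eta\,\partial_\eta$ and $\cos\eta\,\partial_\eta^2+\sin\eta\,\partial_\eta$ annihilate $\sin\eta$. Write $[k]=\e^{i\langle k,\chi\rangle}\sin\eta$ and $\sigma_k=K(2+\|k\|^2)$. Then
\begin{equation}\label{E63}
\begin{aligned}
(\cA_0+\sigma_k)[k]e_{q,1}&=-[k]e_{q,3},\\
(\cA_0+\sigma_k)[k]e_{q,2}&=[k]\big(\ell_q(k)e_{q,2}+(1-i)e_{q,3}+ie_{q,4}\big),\\
(\cA_0+\sigma_k)[k]e_{q,3}&=[k]\big(i\mu_q\beta\,e_{q,3}+w_q\big),\\
(\cA_0+\sigma_k)[k]e_{q,4}&=[k]w_q,\\
(\cA_0+\sigma_k)[k]Z_*&=0,
\end{aligned}
\end{equation}
and $[k]w_q=\sum_{q\to q'}[k+s_q]Z_{q'}$.

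Let $\mathcal V$ be the span of the functions $[k]\e^{i\theta}$, where $\theta$ is a control angle. Let $\mathcal W$ be the span of $\e^{i\omega}\sin\eta$ and of the functions $\e^{i(j\omega+\rho)}[k]$ and $\e^{i(j\omega+\rho)}[k]\e^{i\theta}$ with $j\ge2$. Both spaces are invariant under $\cA_0$, and $H\sin\eta\in\mathcal W$. Since $\cA_0$ is real, all $\cA_0^j1$ lie in
$$
\lin\{1,\cos\eta\}\oplus\mathcal V\oplus\overline{\mathcal V}\oplus\mathcal W\oplus\overline{\mathcal W},
$$
where the bar denotes complex conjugation. Functions in this space do not depend on $v$. The last line of \eqref{E61} multiplies $[k]Z_*$ and its conjugate by $\sin v$, and annihilates all the other basis functions.

If no $[k]Z_*$ occurs in any $\cA_0^j1$, it follows that $\cA^j1=\cA_0^j1$ for all $j$, and these functions are independent of $v$. If such a term first occurs in $\cA_0^j1$, then $\cA^{j+1}1$ depends on $v$.

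It remains to compute the coefficient of $[k]Z_*$ in the formal series $\sum_j\zeta^{-j-1}\cA_0^j1$. This is a sum over walks through the basis functions. By \eqref{E62}, the walks from $1$ to $[0]Z_{q_0}$ contribute the non-zero factor
$$
\frac{\beta}{\zeta(\zeta+K)-\beta^2}.
$$
Consider a passage from $[k]Z_q$ to $[k]w_q$, and put $x_0=\zeta+\sigma_k$, $x_1=x_0-\ell_q(k)$, $x_2=x_0-i\mu_q\beta$. By \eqref{E63} there are three routes, $1\to3$, $2\to3$ and $2\to4$. Together they contribute
$$
-\frac1{x_0x_2}+\frac{1-i}{x_1x_2}+\frac{i}{x_1x_0}=\frac{\ell_q(k)+\mu_q\beta}{x_0x_1x_2}.
$$
The numerator is the guard of $q$. The final stay at $[k]Z_*$ contributes $1/(\zeta+\sigma_k)$. Thus each path from $q_0$ to $*$ contributes a product which is non-zero exactly when the path is a run. By Lemma \ref{Lprog} there is at most one such run, so no cancellation is possible.
\end{proof}

\subsection{The spanned factors}
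For $\beta=1$ no run reaches $*$. By Lemma \ref{Lrun}, the functions $\cL_1^j1$ do not depend on $v$, and $d\le n-1$. We choose $\kappa$ so that $d=n-1$.

Take $\beta=1$. The operator $\cA-\kappa\partial_\omega$ does not depend on $\kappa$, and by \eqref{E62} neither do $\cA1=\cos\eta$ and $\cA^21$. So for $r\ge1$ the function $\cA^{r+2}1$ is a polynomial of degree $r$ in $\kappa$, with leading coefficient
$$
2\sin\eta\ \partial_\omega^r\operatorname{Re}H .
$$
The terms of $H$ have the distinct frequencies $1,\dots,n-2$ in $\omega$. By the Vandermonde determinant, these leading coefficients span the real and imaginary parts of all the terms of $H\sin\eta$. Together with $\cos\eta$ they therefore have a Jacobian matrix of rank $n-1$ at any point where $\sin\eta\ne0$. Hence, at such a point, some minor of order $n-1$ of the Jacobian matrix of the functions $\cA^j1$ is a non-zero polynomial in $\kappa$. We take $\kappa$ which is not a root.

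Now a function is spanned if and only if it does not depend on $v$. In particular $\omega$ is spanned, and so is $\lambda=-\Sigma^\top D\omega$. By Proposition \ref{P} and Lemma \ref{Lrun}, $\alpha\in\cE$ if and only if no run reaches $*$. Since $1-\beta=1/(1-\alpha)>0$, Lemma \ref{Lprog} completes the proof. \qed

\section{Examples}\label{S7}

\subsection{Prescribed finite sets}
The set $\cE$ is empty if $\varphi$ is constant and $\lambda\not\equiv0$. By Theorem \ref{T1} and the next result, the sets which occur as $\cE$ are exactly $\I$ and its finite subsets.

\begin{proposition}
Any $k\ge1$ distinct exponents $\alpha_1,\dots,\alpha_k\in\I$ form the set $\cE$ of a model with $k+2$ factors in which $\Sigma$ is the identity matrix.
\end{proposition}

\begin{proof}
Let $\beta_i=\alpha_i/(\alpha_i-1)$ and $\varphi=\sin y_1$. For $i<k$ put $\lambda_i=\sin y_{i+1}$ and $B_i=(\beta_{i+1}-1)\sin y_{i+1}$. Put $B_k=\sin y_{k+1}$, $B_{k+1}=B_{k+2}=\lambda_{k+2}=0$, and
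$$
(\lambda_k,\lambda_{k+1})=\varrho\,(\cos y_{k+2},\sin y_{k+2}),\qquad
\varrho=\Big(\frac{2(K-\varphi)}{1-\beta_1}-\sum_{i<k}\lambda_i^2\Big)^{1/2},
$$
with $K$ so large that $\varrho\ge1$. Up to an additive constant,
\begin{align*}
\cL_\beta={}&\frac12\Delta+\frac{\beta(\beta_1-\beta)}{1-\beta_1}\sin y_1+\sum_{i<k}(\beta_{i+1}-\beta)\sin y_{i+1}\,\partial_i\\
&+\sin y_{k+1}\,\partial_k+(1-\beta)\varrho\,(\cos y_{k+2}\,\partial_k+\sin y_{k+2}\,\partial_{k+1}).
\end{align*}
Let $\beta\notin\{0,\beta_1,\dots,\beta_k\}$ and $f_j=\cL_\beta^j1$. By induction, for $1\le j\le k$ the function $f_j$ depends only on $y_1,\dots,y_j$, and $\partial_jf_j$ is a non-zero multiple of $\cos y_1\cdots\cos y_j$. For $\beta=1$ this holds also for $j=k+1$, and no $f_j$ depends on $y_{k+2}$. So the spanned functions are those independent of $y_{k+2}$, and $\lambda$ is spanned. For $\beta\ne1$,
$$
\partial_{k+2}f_{k+1}=-(1-\beta)\varrho\sin y_{k+2}\,\partial_kf_k\not\equiv0,
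$$
so $\alpha\notin\cE$. On the other hand, $\cL_{\beta_i}$ preserves the functions of $y_1,\dots,y_{i-1}$, so $\alpha_i\in\cE$.
\end{proof}

\subsection{Models with few factors}
\begin{proposition}
Assume Hypotheses \ref{H1} and \ref{H2}. If $d=1$, then $\cE=\I$ or $\cE$ has at most one element. Moreover, $\mathfrak e(1)=0$ and $\mathfrak e(2)=1$.
\end{proposition}

\begin{proof}
Let $d=1$ and $\alpha\in\cE$. Then $\varphi$ is spanned and not constant. Work in a small box with analytic coordinates $(r,v)$, where $r=\varphi$ and $v\in\R^{n-1}$. By \eqref{E51}, an analytic function is spanned if and only if it depends only on $r$ in this box. Put $\sigma=\|\Sigma^\top D\varphi\|$. Since $\lambda$ is spanned, $\lambda=\ell\,\Sigma^\top D\varphi/\sigma$ with $\ell$ analytic. For a function $f$ of $r$,
$$
\cL_\beta f=\frac12\sigma^2f''+\big(\mu+(1-\beta)\sigma\ell\big)f'+g_\beta f,\qquad g_\beta=-\beta r-\frac12\beta(1-\beta)\ell^2,
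$$
where $\mu=\cL_1\varphi+\varphi^2$ is a function of $r$. As $g_\beta=\cL_\beta1$ is spanned, $\ell$ is a function of $r$ too. If the same is true of $\sigma$, then $\cE=\I$.

Otherwise, differentiating $\cL_\beta g_\beta$ in $v$ gives $\sigma g_\beta''+(1-\beta)\ell g_\beta'=0$. A second differentiation gives $g_\beta''=0$, and so $\ell g_\beta'=0$. If $\ell\equiv0$, then $\cL_\beta^21=\beta(\beta r^2-\mu)$, and $\cL_\beta^31$ is spanned only if $\mu''=2\beta$. The same argument for $\cL_1$ gives $\mu''=2$, a contradiction. Hence $r+\frac12(1-\beta)\ell^2$ is constant. This can hold for only one $\beta$.

If $d=0$ or $d=n$, Proposition \ref{P} shows that $\cE$ is empty or equal to $\I$. Thus $\mathfrak e(1)=0$ and $\mathfrak e(2)\le1$.

For the reverse inequality we use a model of linear-rational type, cf.\ \cite{FLT}. Fix $\beta_0\in\I$. With $\sigma=2+\sin y_2$ and $\varphi=\tanh y_1$, take
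$$
\Sigma=\operatorname{diag}(\sigma,1),\qquad B=(\sigma^2\varphi-1,0),\qquad\lambda=\Big(\sqrt{\tfrac{2(2-\varphi)}{1-\beta_0}},0\Big).
$$
Then $\cL_11=-\varphi$ and $\cL_1\varphi=-1$. So $d=1$ and $\lambda$ is spanned. The function $g_{\beta_0}$ is constant, while $\|\Sigma^\top D\varphi\|$ depends on $y_2$. Hence $\cE$ has exactly one element.
\end{proof}

The proof shows that if $d=1$ and the volatility of the short rate is not spanned, then bonds suffice for at most one $\alpha\in\I$. For $d=2$, unspanned volatility may matter to no such investor.

\begin{example}
Let $n=m=3$, $\lambda=0$, $\varphi=y_1$, $p=\tanh y_2$, $\sigma=2+\sin y_3$, and
\begin{gather*}
\d Y_1=p\,\d t+\d W_1,\qquad\d Y_3=\d W_3,\\
\d Y_2=(1+\sigma^2)p\,\d t+\d W_1+\sigma\,\d W_2 .
\end{gather*}
For polynomials $P,Q$ in $y_1$,
$$
\cL_\beta(P+Qp)=\Big(\frac12P''+Q'-\beta y_1P\Big)+\Big(\frac12Q''+P'-\beta y_1Q\Big)p .
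$$
So no $\cL_\beta^j1$ depends on $y_3$. Since $\cL_11=-y_1$ and $\cL_1^21=y_1^2-p$, we have $d=2$ and $\cE=\I$. Yet the slope $p$ of the forward curve at zero maturity has the variance rate $(1-p^2)^2(1+\sigma^2)$, which is not spanned. One can read $p$ as the market's estimate of an unknown drift $\pm1$ of the short rate, and $\sigma$ as the precision of outside news about it.
\end{example}

\appendix
\section{Proof of Lemma \ref{Lshort}}\label{App}

Write $u=u_\beta$ and $\cL=\cL_\beta$. The inclusion $\supset$ follows by differentiation at $\tau=0$. For the converse we express $u$ through a wave equation, a device taken from Kannai \cite{Kannai}. By Hypothesis \ref{H1},
$$
2\cL f=\operatorname{div}(\Sigma\Sigma^\top Df)+\langle\mathbf b,Df\rangle+\mathbf cf,\qquad\|\mathbf b(y)\|+|\mathbf c(y)|\le K(1+\|y\|).
$$
Below, $K$ denotes constants depending only on $\cL$, while $K'$ may also depend on a time $\tau_0$. Let $B_r$ be the ball of radius $r\ge1$ about the origin.

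Call $\tau_0\ge0$ \emph{good} if $f=u(\tau_0,\cdot)$ satisfies $\|f\|_{H^1(B_r)}\le K'\e^{K'r}$ for all $r$. Zero is good. The Caccioppoli inequality and the exponential bound on $u$ show that $\int_0^\tau\|u(t,\cdot)\|^2_{H^1(B_r)}\d t$ grows at most exponentially in $r$. Hence almost every $\tau_0$ is good.

\medskip
\emph{Step 1: the wave equation.} For a good $\tau_0$ let $w$ solve
$$
\partial_s^2w=2\cL w,\qquad w(0,\cdot)=f,\qquad\partial_sw(0,\cdot)=0 .
$$
The speed of propagation is bounded, so there is a unique smooth solution on $\R\times\R^n$. It is even in $s$. In the backward cone over $\{s\}\times B_r$, the lower order coefficients are bounded by $K(r+|s|)$. The energy inequality gives
\begin{equation}\label{EA1}
\|w(s,\cdot)\|_{L^2(B_r)}\le K\e^{K(r+|s|)|s|}\|f\|_{H^1(B_{r+K|s|})}\le K'\e^{r^2+K_1s^2},
\end{equation}
where $K_1$ does not depend on $\tau_0$.

\medskip
\emph{Step 2: Gaussian averaging.} Take $\phi\in C_c^\infty(\R)$ whose integer translates sum to one. For complex $\tau$ in the disc $\operatorname{Re}(1/\tau)>2K_1$ put
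\begin{equation}\label{EA2}
p_j(\tau,s)=\frac{\phi(s-j)\,\e^{-s^2/(2\tau)}}{\sqrt{2\pi\tau}},\qquad
\tilde u(\tau,\cdot)=\sum_{j\in\mathbb Z}\int_\R p_j(\tau,s)w(s,\cdot)\,\d s .
\end{equation}
Applying $(2\cL)^l$ to the $j$th term gives $\int\partial_s^{2l}p_j\,w\,\d s$. By \eqref{EA1}, the $L^2(B_r)$ norms of these functions are summable in $j$, locally uniformly in $\tau$. Interior elliptic estimates show that the series converges in $C^\infty(\R^n)$, locally uniformly in $\tau$. So $\tilde u$ is holomorphic in $\tau$ with values in $C^\infty(\R^n)$. The Gaussian kernel solves $\partial_\tau p=\frac12\partial_s^2p$, whence $\partial_\tau\tilde u=\cL\tilde u$. For small real $\tau$ we have $\|\tilde u(\tau,\cdot)\|_{L^2(B_r)}\le K'\e^{r^2}$, and $\tilde u(\tau,\cdot)\to f$ in $L^2_{\rm loc}$ as $\tau\downarrow0$.

\medskip
\emph{Step 3: uniqueness.} Let $v(\tau,y)=\tilde u(\tau,y)-u(\tau_0+\tau,y)$ and $\Theta=\e^{-(4+\mu\tau)(1+\|y\|^2)}$. For a cut-off function $\chi$ and $\tau\le\min(1/\mu,1/(4K_1))$, integration by parts gives
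$$
\frac{\d}{\d\tau}\int v^2\Theta\chi^2\,\d y\le\int v^2\Theta\big[(K-\mu)(1+\|y\|^2)\chi^2+K\|D\chi\|^2\big]\d y,
$$
with $K$ independent of $\mu$. Take $\mu=K$, integrate in time, and let $\chi\uparrow1$. We obtain $v=0$ for $0<\tau<\delta$, where $\delta>0$ does not depend on $\tau_0$. The intervals $(\tau_0,\tau_0+\delta)$ with $\tau_0$ good cover $(0,\infty)$. Hence $\tau\mapsto Du(\tau,y)$ is real analytic on $(0,\infty)$.

\medskip
\emph{Step 4: conclusion.} Take $\tau_0=0$, so that $f=1$. We use the following classical theorem, see Mizohata \cite{Mizohata} and Bony and Schapira \cite{BS}: a smooth solution of a linear strictly hyperbolic equation with analytic coefficients and analytic Cauchy data is analytic in the domain of determinacy. By Hypothesis \ref{H2}, $w$ is thus analytic on $\R\times\R^n$.

Let a vector $\mathbf v$ be orthogonal to all $D\cL^j1(y)$. Since $w$ is even in $s$ and $\partial_s^{2j}w(0,\cdot)=(2\cL)^j1$, the analytic function $s\mapsto\langle\mathbf v,Dw(s,y)\rangle$ vanishes to infinite order at zero. So it vanishes identically. By \eqref{EA2}, $\langle\mathbf v,Du(\tau,y)\rangle=0$ for $0<\tau<\delta$, and by Step 3 for all $\tau>0$. \qed

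\end{document}
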